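# Nearly Optimal Solution Sizes for Bicriteria Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of items that serves several groups of users should have a high average utility without neglecting any group. Wang, Li, Bonchi, and Wang modeled this task as *Bicriteria Submodular Maximization* (BSM): choose $k$ items of maximum average utility while the worst-off of $c$ groups receives a $\tau$-fraction of the maximin optimum. Their main algorithm returns $k\ln(c/\varepsilon)$ items, and both of its approximation factors contain error terms that do not vanish with $\varepsilon$.

We determine, up to lower-order terms, how many items a polynomial-time algorithm needs. For every fixed $\tau<1$, our deterministic algorithm satisfies the fairness constraint exactly, attains a $(1-\varepsilon)$-fraction of the optimal utility, runs in nearly linear time, and returns $k\ln\frac{1+c/k}{\varepsilon}+\mathcal O(k)$ items. We also find the dependence on $\tau$ and prove that the leading term is optimal unless $P=NP$. The main tool is a greedy rule based on a barrier potential, which also improves the size bound of Saturate for robust submodular maximization.

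## 1 Introduction

Algorithms often allocate a small number of resources on behalf of many people. Examples include selecting representatives, seeding a campaign in a social network, and placing facilities. The utility of each person in these applications is a monotone submodular function of the selected set. The greedy algorithm [21] handles the average utility well, but it can leave a small group with nothing.

Wang et al. [1] introduced BSM to control this effect. Let $f$ be the average utility of $m$ users over a ground set of $n$ items, and let $g$ be the least average utility among $c$ groups. BSM maximizes $f(S)$ over sets of $k$ items subject to $g(S)\ge\tau\cdot\mathtt{OPT}_g$. Since $g$ cannot be approximated with $k$ items [2], their main algorithm, BSM-Saturate, returns a larger set.

Their guarantee is the first row of Table 1. It leaves three questions open.

- **Accuracy.** The terms $\varepsilon_f$ and $\varepsilon_g$ are the errors made in estimating the optima of $f$ and $g$. The first can approach $1/e$. The second can equal $1$, and then no fairness is guaranteed. Can they be removed?
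- **Size.** Even for $c=k$ and constant $\varepsilon$, the solution has $\Theta(k\log k)$ items. How many are necessary?
- **Time.** Can a solution of the right size be found without the factor $k$ in the running time?

**Table 1.** Guarantees for BSM. Here $\alpha^*\le1$ is the best achievable utility factor (Section 3), $\theta=1-\beta\tau$, and $\Lambda=\ln\frac{1+c/k}{\theta}$.

| Result | Utility factor | Fairness factor | Size divided by $k$ | Time |
|---|---|---|---|---|
| BSM-Saturate [1] | $(1-3\varepsilon-\varepsilon_f)\alpha^*$ | $1-2\varepsilon-\varepsilon_g$ | $\ln\frac c\varepsilon$ | $\tilde{\mathcal O}(nmk)$ |
| Theorem 4.8(a), fixed $\tau<1$ | $1-\varepsilon$ | $1$ | $\ln\frac{1+c/k}{\varepsilon}+\mathcal O(1)$ | $\tilde{\mathcal O}(nm)$ |
| Theorem 4.8(a) | $1-\varepsilon$ | $\beta$ | $\ln\frac1\varepsilon+\Lambda+\ln\ln\frac e\theta+\mathcal O(1)$ | $\tilde{\mathcal O}(nm)$ |
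| Theorem 4.8(b), given the estimate of $\mathtt{OPT}_g$ used in [1] | $(1-\varepsilon)\alpha^*$ | $1-\varepsilon-\varepsilon_g$ | $\ln\frac{1+c/k}{\varepsilon}+\ln\ln\frac e\varepsilon+\mathcal O(1)$ | $\tilde{\mathcal O}(nm)$ |
| Theorem 3.3 (impossible unless $P=NP$) | $(1-\varepsilon)\alpha^*$ | $\beta$ | $\ln\frac1\varepsilon+\Lambda-\mathcal O(\ln(2+\Lambda))$ | polynomial |

**Contributions & Roadmap.** We first prove a lower bound on the solution size (Section 3). It shows that the prices of utility, of fairness, and of having many groups add up.

We then turn to algorithms. Saturate minimizes the sum of the groups' deficits and uses that sum to bound the largest deficit. This step costs $k\ln c$ items. We instead keep all deficits below a moving barrier, which lowers the cost to about $k\ln(1+c/k)$ (Section 4.1). Replacing the barrier by a polynomial lets one scan of the items make many greedy steps (Section 4.2). Section 4.3 applies these procedures to BSM.

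Our main contributions are:

1. An algorithm that approximately meets many submodular targets at once, whose size overhead depends on the number of targets *per item*.
2. A nearly linear-time algorithm for BSM without the error terms $\varepsilon_f$ and $\varepsilon_g$.
3. A hardness result that matches the leading term of its solution size for every fixed ratio $c/k$.

## 2 Related Work

**Robust Submodular Maximization (RSM).** RSM maximizes $g$ alone. Krause et al. [2] introduced Saturate and the truncation of each function at its target, which we also use. Its descendants attain $(1-\varepsilon)\mathtt{OPT}_g$ with $\mathcal O(k\log(c/\varepsilon))$ items [3], also in nearly linear time [4]. The bound $k\ln(c/\varepsilon)$ remains in use in recent work [5]. The known necessity of a factor $\ln c$ [2] concerns bounds that do not involve $k$. It is consistent with our result because $\ln(c/k)\sim\ln c$ when $k=c^{o(1)}$.

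With few groups, $k$ items suffice for a factor close to $1-1/e$. This was shown for constant $c$ by Chekuri et al. [6] and for $c=o(k/\log^3k)$ by Udwani [7], whose nearly linear-time variant attains about $(1-1/e)^2$. Spaeh and Miyauchi [8] attain $1-1/e-\eta$ for $k=\Omega(c\log c/\eta^3)$ with $\mathcal O(nkc)$ function evaluations. Corollary 4.9 replaces the factor $k$ in this count by $\eta^{-2}\log^2 n$.

**Covering Several Submodular Constraints.** Chekuri et al. [9] reach a $(1-1/e-\eta)$-fraction of every target at $\mathcal O(\eta^{-1}\log r)$ times the optimal cost, where each item affects at most $r$ functions. Bajpai et al. [10] remove the logarithm when the number of functions is constant. Both works allow item costs, which we do not. For unit costs our parameter is at least as good as $r$, since $k$ items can meet $c$ positive targets only if $c/k\le r$.

**Submodular Optimization with More Than One Objective.** Ohsaka and Matsuoka [11] and Gershtein et al. [12] maximize one submodular function while another must reach a fraction of its optimum. The latter also derive hardness from a pair of coverage instances, as we do. Fazzone et al. [13] extend the Saturate approach to Pareto frontiers under knapsack and matroid constraints.

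**Techniques.** The moving barrier is adapted from the sparsification method of Batson, Spielman, and Srivastava [14]. Badanidiyuru et al. [15] used barrier functions in submodular maximization to enforce knapsack constraints. Threshold scans are due to Badanidiyuru and Vondrák [16]. Replacing $\ln c$ by $\ln(c/k)$ is classical for set cover, where each of the last $k$ elements costs one set. That argument does not extend to groups, since a single remaining group may still need $k$ items.

## 3 Problem Statement

This section recalls the definition of BSM and then proves the lower bound.

Let $V$ be a set of $n$ items, and let $m$ users be partitioned into groups $U_1,\dots,U_c$. Each user $u$ has a monotone submodular function $f_u:2^V\to\mathbb R_{\ge0}$ with $f_u(\emptyset)=0$. Define
$$f(S)=\frac1m\sum_u f_u(S),\qquad f_i(S)=\frac1{|U_i|}\sum_{u\in U_i}f_u(S),\qquad g(S)=\min_{i\in[c]}f_i(S).$$
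Let $\mathtt{OPT}_f$ and $\mathtt{OPT}_g$ be the maxima of $f$ and $g$ over sets of at most $k$ items. We assume $2\le k\le n$, as $k=1$ is solved by enumeration. As in [1], evaluating $f_u$ takes constant time. Arithmetic operations, including powers, also have unit cost. We write $S+v=S\cup\{v\}$ and $\ln^+x=\max\{0,\ln x\}$.

**Problem 1 (BSM [1]).** Given $\tau\in[0,1]$, find a set $S^*$ of at most $k$ items that maximizes $f$ subject to $g(S^*)\ge\tau\cdot\mathtt{OPT}_g$.

The best achievable factor $\alpha^*$ is defined by $f(S^*)=\alpha^*\mathtt{OPT}_f$. A set $S$ of any size is *$(\alpha,\beta)$-approximate* if $f(S)\ge\alpha\,\mathtt{OPT}_f$ and $g(S)\ge\beta\tau\,\mathtt{OPT}_g$. In a *maximum coverage instance*, each item is a set of users, and $f_u(S)\in\{0,1\}$ indicates whether $S$ covers $u$.

We use two known reductions, stated in gap form.

**Fact 3.1** (Feige [17]; see [18, Proposition 3.2]). *Fix $M>1$ and $\zeta\in(0,1/e)$. A polynomial-time reduction maps a Boolean formula to a set system and an integer $k$ with the following properties, where $h(S)$ is the fraction of the universe covered by $S$. Every single set has value $1/k$. If the formula is satisfiable, some $k$ sets have value $1$. Otherwise, $h(S)\le1-e^{-|S|/k}+\zeta$ whenever $|S|\le Mk$.*

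We always take $M\ge\ln(1/\zeta)$, so the last inequality holds for all $S$.

**Fact 3.2** (Trevisan [19]). *There are constants $C_0,D_0>0$ such that, for each integer $D\ge D_0$, a polynomial-time reduction maps a Boolean formula to an integer $k$ and a system of sets of size at most $D$ with the following properties. If the formula is satisfiable, $k$ sets cover the universe. Otherwise, every cover has more than $k(\ln D-C_0\ln\ln D)$ sets.*

Our construction places the two instances side by side. If the set cover instance has a small cover, fairness forces the algorithm to spend many items on it. If it has none, the fairness constraint is weak, and utility forces the algorithm to spend many items on the other instance. An efficient algorithm cannot tell which case holds, so it must pay for both.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Fix $\lambda\ge0$, $\varepsilon\in(0,1)$, and $\beta,\tau\in(0,1]$ with $\theta=1-\beta\tau>0$, and let $\Lambda=\ln\frac{1+\lambda}{\theta}$. Unless $P=NP$, no polynomial-time algorithm returns, for every maximum coverage instance of BSM with $c\le2+\lambda k$, a $((1-\varepsilon)\alpha^*,\beta)$-approximate solution of size at most*
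$$k\Big(\ln\frac1\varepsilon+\Lambda-C\ln(2+\Lambda)\Big).$$

*Proof.* Suppose that such an algorithm exists. We apply Fact 3.1 with $\zeta=\varepsilon/4$. For an unsatisfiable formula, it gives
$$h(S)\le1-e\varepsilon+\varepsilon/4<1-3\varepsilon/2\quad\text{whenever }|S|\le k(\ln(1/\varepsilon)-1).\tag{1}$$

Let $\Lambda_0$ be a sufficiently large absolute constant. If $\Lambda\le\Lambda_0$, a large $C$ makes the size bound at most $k(\ln(1/\varepsilon)-1)$. Run the algorithm on the instance of Fact 3.1 with a single group, so that $f=g=h$ and $\alpha^*=1$. By (1), the output has value at least $1-\varepsilon$ exactly when the formula is satisfiable. Hence $P=NP$.

Now let $\Lambda>\Lambda_0$. Put $\rho=e^{-3}\Lambda^{-C_0}$, choose rationals $\xi\in[\rho^2/8,\rho^2/4]$ and $\mu\in(0,\varepsilon/5]$, and set
$$z=\xi/\theta,\qquad D=\lfloor z(1+\lambda)/8\rfloor=\lfloor\xi e^{\Lambda}/8\rfloor,\qquad\Gamma=\ln D-C_0\ln\ln D.$$
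Then $D\ge D_0$, $\Gamma>3$, and $\Gamma=\Lambda-\mathcal O(\ln\Lambda)$. Since $\ln D\le\Lambda$, we also have $e^{\Gamma-3}\ge\rho D$. For a large $C$, every output $S$ of the algorithm satisfies
$$|S|\le k(\Gamma-1)+k(\ln(1/\varepsilon)-1).\tag{2}$$

Given two formulas $F_1,F_2$, we will select one of them in polynomial time so that the selected formula is satisfiable whenever either is. As Selman [20] observed, this implies $P=NP$: apply the selection to the two restrictions of a variable, repeat for each variable, and check the resulting assignment.

*The two set systems.* Apply Fact 3.2 to $F_1$, obtaining items $V_1$, a universe $X$, and an integer $k_1$. Apply Fact 3.1 to $F_2$, obtaining a disjoint item set $V_2$, a function $h$, and an integer $k_2$. Replace the systems by $k_2$ and $k_1$ disjoint copies, respectively, so that both have parameter $k=k_1k_2$. All stated properties are preserved; for Fact 3.1 this uses the concavity of $1-e^{-x}$. We write $h(S)$ for $h(S\cap V_2)$ and $\chi(S)$ for the fraction of $X$ covered by $S\cap V_1$.

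By linear programming, test whether $X$ has a fractional cover of weight at most $k$. If not, $F_1$ is unsatisfiable and we select $F_2$. Otherwise, for every $Y\subseteq X$, some set covers at least $|Y|/k$ elements of $Y$. Thus $|X|\le Dk$. Moreover, $Y$ can be covered by $k\ln^+(|Y|/k)+2k$ sets: choose greedily until at most $k$ elements remain, and then use one set per element.

Suppose that $F_1$ is unsatisfiable and that at most $k$ sets leave $Y$ uncovered. Then $3k+k\ln^+(|Y|/k)>k\Gamma$, so $|Y|\ge\rho Dk\ge\rho|X|$. In particular, $|X|\ge\rho Dk$. Since $tk$ sets cover at most $tkD$ elements, in this case
$$1-\chi(A)\ge\max\{\rho,\,1-t/\rho\}\quad\text{whenever }|A\cap V_1|=tk\le k.\tag{3}$$

*The BSM instance.* Partition $X$ into blocks $X_1,\dots,X_J$ and choose $\sigma$ as follows.

- If $\lambda<1$, use one block and let $\sigma=1-\xi$.
- If $\lambda\ge1$ and $z>2$, use blocks of size $\lceil z\rceil-1\in[z/2,z)$, the last possibly smaller, and let $\sigma=1-\xi$.
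- If $\lambda\ge1$ and $z\le2$, use singleton blocks and let $\sigma=0$.

Since $|X|\le z(1+\lambda)k/8$, we have $J\le1+\lambda k$ in each case. Let $\chi_j(S)$ be the covered fraction of $X_j$. On the items $V_1\cup V_2$, define $c=J+1$ groups by
$$H_j=1-(1-\chi_j)(1-\sigma h),\qquad f_j=\mu H_j\ \ (j\le J),\qquad f_c=\mu H_1+(1-\mu)h,$$
with the last group containing half of all users.

This is a maximum coverage instance of polynomial size. Rational coefficients and group sizes are realized by duplicating users and adding users whom no item covers. The product in $H_j$ is realized by pairs of elements, a pair being covered when either member is. By construction,
$$g=\mu\min_jH_j,\qquad\tfrac{1-\mu}2\,h\le f\le\mu+\tfrac{1-\mu}2\,h.\tag{4}$$
Let $S$ be the algorithm's output on this instance.

*Claim 1: If $F_1$ is satisfiable, then $S$ leaves at most $k$ elements of $X$ uncovered.*

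Here $\mathtt{OPT}_g=\mu$, so $H_j(S)\ge1-\theta>0$ for every $j$. If $\sigma=0$, every singleton block is therefore covered. Otherwise $1-\sigma h\ge\xi$, and so $1-\chi_j(S)\le1/z$. A block with fewer than $z$ elements is then fully covered. In the one-block case, at most $Dk/z\le k$ elements are missed.

*Claim 2: If $F_1$ is unsatisfiable and $F_2$ is satisfiable, then $h(S)\ge1-3\varepsilon/2$.*

We first show that $\mathtt{OPT}_g\le\mu\sigma$. For $\sigma=0$, this holds because $k$ items cannot cover $X$. For $\sigma=1-\xi$, let $|A|\le k$ and $|A\cap V_1|=tk$. Then $h(A)\le1-t$, and some block has $\chi_j(A)\le\chi(A)$. By (3),
$$1-H_j(A)\ge\max\{\rho,1-t/\rho\}\,(\xi+\sigma t).$$
If $t\ge\rho/2$, the right side is at least $\rho\sigma t\ge\rho^2/4\ge\xi$. If $t<\rho/2$, it is at least $\xi-t\xi/\rho+\sigma t/2\ge\xi$, because $\xi/\rho\le1/4\le\sigma/2$. Thus $g(A)\le\mu\sigma$.

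The $k$ items of $V_2$ with $h=1$ have $g=\mu\sigma$, so they are feasible and $f(S^*)\ge(1-\mu)/2$. Now (4) gives $h(S)\ge1-\varepsilon-\frac{2\mu}{1-\mu}\ge1-3\varepsilon/2$.

*The selection.* Apply the first rule that fits.

1. If $S$ misses more than $k$ elements of $X$, then $F_1$ is unsatisfiable by Claim 1. Select $F_2$.
2. If $|S\cap V_1|\le k(\Gamma-1)$, then $X$ has a cover of size at most $k\Gamma$, so $F_1$ is satisfiable. Select $F_1$.
3. Now (2) gives $|S\cap V_2|\le k(\ln(1/\varepsilon)-1)$. If $h(S)\ge1-3\varepsilon/2$, then $F_2$ is satisfiable by (1). Select $F_2$.
4. Otherwise, Claim 2 excludes the case that only $F_2$ is satisfiable. Select $F_1$. ∎

## 4 Algorithms

Our algorithms for BSM rest on the following covering problem. We are given monotone submodular functions $h_1,\dots,h_d$ with $h_i(\emptyset)=0$, and positive targets $t_1,\dots,t_d$. Define the *deficits* and their sum by
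$$r_i(S)=\max\{0,\,1-h_i(S)/t_i\},\qquad R(S)=\sum_{i}r_i(S).$$
The targets are *attainable* if some set $A$ of at most $k$ items has $R(A)=0$. In that case, the goal is to make every deficit at most $e^{-T}$ for a given $T$.

For a non-increasing set function $\Psi$, we call $\Psi(S)-\Psi(S+v)$ the *gain* of $v$ at $S$. Truncation preserves submodularity, so $r_i$ has *diminishing gains*: the gain of an item does not increase as $S$ grows. For attainable targets, this implies
$$\sum_{v\in A}\big(r_i(S)-r_i(S+v)\big)\ge r_i(S)\qquad\text{for all }S\text{ and }i.\tag{5}$$
All size and time bounds below hold whether or not the targets are attainable.

### 4.1 The Barrier Greedy Algorithm

For a level $\ell>0$, define
$$\Psi_\ell(S)=\sum_i\frac{r_i(S)}{\ell-r_i(S)},$$
with $\Psi_\ell(S)=\infty$ if some deficit is at least $\ell$. Deficits far below $\ell$ contribute almost linearly, as in Saturate, while a deficit close to $\ell$ receives a large weight. Algorithm 1 lowers the level at a fixed rate and keeps the potential at most a parameter $q>0$.

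> **Algorithm 1: Barrier-Greedy$(T,q)$**
>
> 1. Set $S\gets\emptyset$ and $\ell\gets1+d/q$.
> 2. Repeat $N=\big\lceil(k+q)\big(T+\ln\frac{q+d}{q+1}\big)\big\rceil$ times: set $\ell\gets\big(1-\frac1{k+q}\big)\ell$, and add to $S$ an item $v$ minimizing $\Psi_\ell(S+v)$.
> 3. Return $S$.

**Lemma 4.1.** *Suppose that the targets are attainable and $\Psi_\ell(S)\le q$. Let $\ell'=(1-\frac1{k+q})\ell$. Then some item $v$ satisfies $\Psi_{\ell'}(S+v)\le\Psi_\ell(S)$.*

*Proof.* Write $r_i=r_i(S)$ and $r_{iv}=r_i(S+v)$, and ignore the indices with $r_i=0$. Since $\Psi_\ell(S)\le q$ and $k\ge2$, we have $r_i\le\frac q{q+1}\ell<\ell'$. Put
$$a_i=\frac{r_i}{\ell-r_i},\qquad b_i=\frac{r_i}{\ell'-r_i},\qquad b_{iv}=\frac{r_{iv}}{\ell'-r_{iv}},\qquad\delta_{iv}=\frac{r_i-r_{iv}}{r_i}.$$
Direct calculation gives
$$(k+q)(b_i-a_i)=b_i(1+a_i),\qquad b_i-b_{iv}=\delta_{iv}\,b_i(1+b_{iv}).$$
Let $\Delta=\max_v\sum_i(b_i-b_{iv})$ be the largest gain for $\Psi_{\ell'}$. All summands are nonnegative, so $b_{iv}\ge\max\{0,b_i-\Delta\}$. Together with $b_i\ge a_i$, this yields
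$$b_i-b_{iv}\ge\delta_{iv}\big(b_i+a_i\max\{0,b_i-\Delta\}\big).$$
By (5), $\sum_{v\in A}\delta_{iv}\ge1$. Therefore
$$\sum_{v\in A}(b_i-b_{iv})\ge b_i(1+a_i)-a_i\Delta=(k+q)(b_i-a_i)-a_i\Delta.$$
Summing over $i$ gives $k\Delta\ge(k+q)(\Psi_{\ell'}(S)-\Psi_\ell(S))-q\Delta$. Hence $\Delta\ge\Psi_{\ell'}(S)-\Psi_\ell(S)$. ∎

**Theorem 4.2.** *For all $T,q>0$, Algorithm 1 returns at most $\lceil(k+q)(T+\ln\frac{q+d}{q+1})\rceil$ items. If the targets are attainable, every deficit of the output is at most $e^{-T}$.*

*Proof.* The initial potential equals $q$. By Lemma 4.1, the potential is at most $q$ after every iteration. At the end, therefore,
$$r_i(S)\le\frac q{q+1}\,\ell=\frac{q+d}{q+1}\Big(1-\frac1{k+q}\Big)^N\le e^{-T}.\qquad∎$$

As $q\to0$, the size bound becomes that of Saturate, namely $k(T+\ln d)$. A larger $q$ slows the progress from rate $1/k$ to rate $1/(k+q)$, but it replaces $\ln d$ by less than $\ln(1+d/q)$.

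### 4.2 The Barrier Scan Algorithm

Algorithm 1 examines all items for each one that it selects. To be faster, we select items in batches. A *pass* evaluates the gain of every item once.

The procedure Scan$(S,\Psi,\omega,B)$ makes one pass. It adds each new item whose gain for $\Psi$ at the current set is at least $\omega\ge0$, and it stops after $B$ additions. If $\Psi$ has diminishing gains, then one of the following holds:

- **(S1)** $\Psi$ has decreased by at least $B\omega$.
- **(S2)** Every item has gain at most $\omega$ at the returned set.

We first record a version of the threshold greedy algorithm [16] for the total deficit.

**Lemma 4.3.** *For $T\ge0$, there is a procedure* Shrink$(T)$ *that makes $\mathcal O((1+T)^2)$ passes and returns a set $S$ of at most $k(T+1)$ items. If the targets are attainable, then $R(S)\le de^{-T}$.*

*Proof.* If $k<T+1$, make $\lceil kT\rceil$ ordinary greedy steps on $R$. By (5), each multiplies $R$ by at most $1-1/k$.

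Otherwise, let $B=\lfloor k/(T+1)\rfloor$ and $K=k+B$. Starting from $S=\emptyset$, repeat $S\gets$ Scan$(S,R,R(S)/K,B)$ for $\lceil KT/B\rceil=\mathcal O((1+T)^2)$ rounds. Each round multiplies $R$ by at most $1-B/K=k/K$. This is immediate in case (S1) and follows from (5) in case (S2). The number of items is at most $KT+B\le k(T+1)$. ∎

The potential $\Psi_\ell$ is unsuitable for batches, since a long move of the level may cross its pole. We therefore truncate the series $z/(1-z)=z+z^2+\cdots$. For an integer $p\ge1$, let $\phi(z)=z+z^2+\dots+z^p$, and define
$$\Phi_\ell(S)=\sum_i\phi(z_i),\qquad W_\ell(S)=\sum_iz_i\phi'(z_i),\qquad\text{where }z_i=r_i(S)/\ell.$$
Since $\phi$ is increasing and convex on $[0,\infty)$, the function $\Phi_\ell$ inherits diminishing gains from the $r_i$. Comparing $z\phi'(z)=\sum_jjz^j$ with $\phi(z)$ term by term gives, for $S\subseteq S'$,
$$W_\ell(S)\le p\,\Phi_\ell(S),\qquad W_\ell(S)-W_\ell(S')\le p\big(\Phi_\ell(S)-\Phi_\ell(S')\big).\tag{6}$$
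The next lemma shows that the truncated potential still admits an item of large gain.

**Lemma 4.4.** *Suppose that the targets are attainable and that every item has gain at most $\Delta$ for $\Phi_\ell$ at $S$. Then $W_\ell(S)\le(k+\Phi_\ell(S))\,\Delta$.*

*Proof.* For $0\le y\le z$, let $P=\sum_{a+b\le p-1}z^ay^b$, where all indices are nonnegative integers. Then $\phi(z)-\phi(y)=(z-y)P$ and $\phi'(z)=\sum_{a+b\le p-1}z^{a+b}$. Expanding $z^b-y^b$ gives
$$z\big(\phi'(z)-P\big)=(z-y)\sum_{a+b+j\le p-2}z^{j+1}z^ay^b\le(z-y)P\,\phi(z).$$
Equivalently,
$$zP\ge z\phi'(z)-\big(\phi(z)-\phi(y)\big)\phi(z).\tag{7}$$

Fix $i$ with $z_i>0$, and apply (7) with $z=z_i$ and $y=r_i(S+v)/\ell$. Let $D_{iv}=\phi(z)-\phi(y)$ and $\delta_{iv}=(z-y)/z$. Since $D_{iv}\le\Delta$ and $P\ge0$,
$$D_{iv}=\delta_{iv}\,zP\ge\delta_{iv}\max\{0,\,z_i\phi'(z_i)-\Delta\phi(z_i)\}.$$
By (5), $\sum_{v\in A}D_{iv}\ge z_i\phi'(z_i)-\Delta\phi(z_i)$. Indices with $z_i=0$ contribute nothing to $\Phi_\ell$ or $W_\ell$. Summing over $i$ gives $k\Delta\ge W_\ell(S)-\Delta\Phi_\ell(S)$. ∎

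Algorithm 2 extends a set $S$ whose total deficit is at most a given number $R_0>0$. Its parameters are the degree $p$ and an integer batch size $B\ge1$.

> **Algorithm 2: Barrier-Scan$(S,R_0,T,p,B)$**
>
> 1. Set $q\gets pB$, $K\gets k+3q$, and $\ell\gets1+R_0/q$.
> 2. Set $L\gets T+\ln(1+R_0/q)+\frac{2\ln B}{p+1}$.
> 3. Repeat $\lceil KL/B\rceil$ times: set $\ell\gets(1-B/K)\ell$, and then $S\gets$ Scan$(S,\Phi_\ell,W_\ell(S)/K,B)$.
> 4. Return $S$.

**Lemma 4.5.** *Algorithm 2 makes $\lceil KL/B\rceil$ passes and adds at most $KL+B$ items. If the targets are attainable and the input satisfies $R(S)\le R_0$, then every deficit of the output is at most $e^{-T}$.*

*Proof.* The counts are immediate. We show that $\Phi_\ell(S)\le q$ initially and after every round. Initially $r_i(S)\le1<\ell$, so $\phi(z_i)\le z_i/(1-z_i)\le r_i(S)/(\ell-1)$. Hence $\Phi_\ell(S)\le R_0/(\ell-1)=q$.

Consider a round that changes $(S,\ell)$ to $(S',\ell')$. Write $\Phi=\Phi_{\ell'}(S)$ and $W=W_{\ell'}(S)$. Convexity gives $\phi((1-B/K)z)\ge\phi(z)-(B/K)z\phi'(z)$, and thus
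$$\Phi-BW/K\le\Phi_\ell(S)\le q.\tag{8}$$
It therefore suffices to show that the scan decreases $\Phi_{\ell'}$ by at least $BW/K$. This holds in case (S1).

For case (S2), note that $BW/K\le q\Phi/K\le\Phi/3$ by (6). So (8) gives $\Phi_{\ell'}(S')\le\Phi\le2q$. Lemma 4.4 with $\Delta=W/K$ now yields
$$W_{\ell'}(S')\le(k+2q)W/K=W-qW/K.$$
By (6), the potential has decreased by at least $qW/(pK)=BW/K$, as required.

At the end, the AM–GM inequality gives $p\,z_i^{(p+1)/2}\le\phi(z_i)\le pB$. Therefore
$$r_i(S)\le B^{2/(p+1)}\ell\le B^{2/(p+1)}(1+R_0/q)e^{-L}=e^{-T}.\qquad∎$$

We now combine the two procedures. Shrink brings the total deficit down to $k$, and Barrier-Scan then controls the individual deficits.

**Theorem 4.6.** *For $T\ge1$, there is a deterministic procedure* Cover$(T)$ *that makes $\mathcal O(\log^2d+T^2\log k)$ passes and returns at most*
$$k\big(\ln^+(d/k)+T+\ln T+18\big)$$
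*items. If the targets are attainable, every deficit of the output is at most $e^{-T}$.*

*Proof.* If $k<T$, return Shrink$(T+\ln d)$. Then $R\le e^{-T}$ for attainable targets, and the size bound follows from $\ln d\le\ln^+(d/k)+\ln T$.

Otherwise, first run Shrink$(\ln^+(d/k))$. It uses at most $k(\ln^+(d/k)+1)$ items and gives $R\le k$ for attainable targets. Then run Algorithm 2 with $R_0=k$ and
$$x=k/T,\qquad p=1+\lfloor\ln x\rfloor,\qquad B=\lfloor x/p\rfloor.$$
Since $1\le p\le x$, we have $B\ge1$ and $x/2\le q\le x$. Also $\ln B<p$. Hence
$$L\le T+\ln(1+2T)+2\le T+\ln T+3.1\le4.1\,T.$$
The number of added items is at most
$$kL+3qL+B\le k(T+\ln T+3.1)+12.3k+k,$$
which proves the size bound. Since $K\le4k$ and $B\ge k/(2pT)$, Algorithm 2 makes $\mathcal O(pT^2)=\mathcal O(T^2\log k)$ passes. Lemma 4.5 bounds the deficits. ∎

### 4.3 The Barrier Algorithm for BSM

It remains to find suitable targets. As in [3], we start from the values of single items. Let $t^*$ be $\mathtt{OPT}_f$, $\mathtt{OPT}_g$, or $f(S^*)$. Each of these is the value of $f$ or of some $f_i$ on at most $k$ items. By monotonicity and subadditivity, either $t^*=0$ or $w\le t^*\le kw$ for some $w$ in the list $\mathcal W$ of positive values $f(\{v\})$ and $f_i(\{v\})$.

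**Lemma 4.7.** *Consider a test on numbers $t>0$ that succeeds whenever $t\le t^*$, and regard $t=0$ as a success. For $\delta\in(0,1)$, a successful $t\ge(1-\delta)t^*$ can be found with $\mathcal O(\log(nc/\delta))$ tests.*

*Proof.* Sort $\mathcal W\cup\{0,\infty\}$ and regard $\infty$ as a failure. Binary search finds adjacent entries $w_1<w_2$ such that $w_1$ succeeds and $w_2$ fails. This does not require the test to be monotone.

If $t^*>0$, its entry $w$ satisfies $w\le t^*<w_2$, so $w\le w_1$. Thus $t^*\le kw_1$ in all cases. If $w_1=0$, return $0$. Otherwise, bisect $[w_1,kw_1]$, keeping a successful lower end and an upper end of at least $t^*$. Return the lower end once the interval has length at most $\delta w_1$. ∎

In each use below, the test runs a covering procedure with parameter $T$ and succeeds if all deficits are at most $e^{-T}$. The search returns the set computed for its final value of $t$, or the empty set if $t=0$.

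Algorithm 3 has two modes. Mode (a) treats the objectives separately and takes the union, in the spirit of the two-stage algorithm of [1]. Theorem 3.3 shows that this loses only lower-order terms in the worst case. Mode (b) is given an estimate $\mathtt{OPT}'_g\in[(1-\varepsilon_g)\mathtt{OPT}_g,\mathtt{OPT}_g]$, as in BSM-Saturate, and treats the objectives jointly.

> **Algorithm 3: BSM-Barrier**
>
> *Mode (a), given $\varepsilon$ and $\beta$, with $\theta=1-\beta\tau$:*
>
> 1. Search with $\delta=\varepsilon/2$, testing $t$ by Shrink$(\ln\frac e\varepsilon)$ with target $t$ for $f$. Call the result $S_f$.
> 2. Search with $\delta=\theta/2$, testing $t$ by Cover$(\ln\frac e\theta)$ with target $t$ for each $f_i$. Call the result $S_g$.
> 3. Return $S_f\cup S_g$.
>
> *Mode (b), given $\varepsilon$ and $\mathtt{OPT}'_g$:*
>
> 1. Search with $\delta=\varepsilon/2$, testing $t$ by Cover$(\ln\frac e\varepsilon)$ with target $t$ for $f$ and target $\tau\,\mathtt{OPT}'_g$ for each $f_i$. Omit the group targets if they are zero.
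> 2. Return the result.

**Theorem 4.8.** *Let $\varepsilon\in(0,1)$. The following hold for every BSM instance.*

*(a) For every $\beta\in(0,1]$ with $\theta=1-\beta\tau>0$, mode (a) returns a $(1-\varepsilon,\beta)$-approximate solution of size at most*
$$k\Big(\ln\frac{1+c/k}{\varepsilon\theta}+\ln\ln\frac e\theta+21\Big)$$
*in $\mathcal O\big(nm\log^4\frac{nc}{\varepsilon\theta}\big)$ time.*

*(b) Given $\mathtt{OPT}'_g$, mode (b) returns a $\big((1-\varepsilon)\alpha^*,\,1-\varepsilon-\varepsilon_g\big)$-approximate solution of size at most*
$$k\Big(\ln\frac{1+c/k}{\varepsilon}+\ln\ln\frac e\varepsilon+19\Big)$$
*in $\mathcal O\big(nm\log^4\frac{nc}{\varepsilon}\big)$ time.*

*Proof.* (a) The target in Step 1 is attainable for $t\le\mathtt{OPT}_f$, and the targets in Step 2 are attainable for $t\le\mathtt{OPT}_g$. Lemma 4.3, Theorem 4.6, and Lemma 4.7 give
$$f(S_f)\ge(1-\varepsilon/e)(1-\varepsilon/2)\,\mathtt{OPT}_f\ge(1-\varepsilon)\,\mathtt{OPT}_f,$$
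$$g(S_g)\ge(1-\theta/e)(1-\theta/2)\,\mathtt{OPT}_g\ge(1-\theta)\,\mathtt{OPT}_g=\beta\tau\,\mathtt{OPT}_g.$$
Both bounds pass to the union by monotonicity. The size bound is the sum of
$$|S_f|\le k\Big(\ln\frac1\varepsilon+2\Big)\quad\text{and}\quad|S_g|\le k\Big(\ln\frac{1+c/k}{\theta}+\ln\ln\frac e\theta+19\Big).$$

(b) Since $\mathtt{OPT}'_g\le\mathtt{OPT}_g$, the set $S^*$ attains all targets whenever $t\le f(S^*)$. If the search ends with $t>0$, its set $S$ therefore satisfies
$$f(S)\ge(1-\varepsilon)f(S^*),\qquad g(S)\ge(1-\varepsilon)\tau\,\mathtt{OPT}'_g\ge(1-\varepsilon-\varepsilon_g)\tau\,\mathtt{OPT}_g.$$
If it ends with $t=0$, then $\tau\,\mathtt{OPT}_g\le g(S^*)\le f(S^*)=0$, and the empty set suffices. The size bound follows from Theorem 4.6 because $d/k\le(c+1)/k\le1+c/k$.

In both modes, a pass takes $\mathcal O(nm)$ time, since $c\le m$ and both $\phi$ and $\phi'$ have closed forms. Multiplying by the number of passes per test and the number of tests gives the time bounds. They also cover computing and sorting $\mathcal W$. ∎

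For fixed $\tau<1$, taking $\beta=1$ in part (a) satisfies the fairness constraint exactly with $k\ln\frac{1+c/k}\varepsilon+\mathcal O(k)$ items. Compared with BSM-Saturate, this removes $\varepsilon_f$ and $\varepsilon_g$ and saves $k\ln\min\{c,k\}-\mathcal O(k)$ items.

In general, the bounds of Theorems 3.3 and 4.8(a) differ by $\mathcal O(k\ln(2+\Lambda))$, independently of $\varepsilon$. They also quantify the cost of not knowing $\mathtt{OPT}_g$. For $\tau=1$ and $\beta=1-\varepsilon$, the coefficient of $k\ln(1/\varepsilon)$ must be $2$ unless $P=NP$. Part (b) lowers it to $1$ when $\mathtt{OPT}_g$ is given.

The additive constants in Theorem 4.8 are not optimized. For moderate $k$, Algorithm 1 gives a better size bound at the price of one pass per item.

**Example.** For $\varepsilon<1/3$, run mode (b) with $\delta=\varepsilon$ and with Barrier-Greedy$(\ln\frac1{2\varepsilon},q)$ in place of Cover. By Theorem 4.2 and the proof above, the result is $((1-3\varepsilon)\alpha^*,\,1-2\varepsilon-\varepsilon_g)$-approximate and has at most
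$$\Big\lceil(k+q)\ln\frac{q+c+1}{2(q+1)\varepsilon}\Big\rceil$$
items. As $q\to0$, the quantity being rounded tends to $k\ln\frac{c+1}{2\varepsilon}\le k\ln\frac c\varepsilon$. For $c=k=1000$ and $\varepsilon=0.05$, the choice $q=250$ gives fewer than 4,900 items, whereas the bound of [1] is about 9,900.

The set $S_g$ on its own improves the size bound of Saturate for RSM. When there are few groups, Algorithm 2 also gives a nearly linear-time algorithm that respects the budget.

**Corollary 4.9.** *Let $0<\eta<1/8$ and $c\le\eta^2k$. A set $S$ with $|S|\le k$ and $g(S)\ge(1-1/e-9\eta)\,\mathtt{OPT}_g$ can be found deterministically in $\mathcal O(nm\,\eta^{-2}\log^2n)$ time.*

*Proof.* Search with $\delta=\eta$ for a common target of $f_1,\dots,f_c$. Test it by Algorithm 2, started from $\emptyset$ with $R_0=c$, $T=1-8\eta$, and
$$p=\min\{\lfloor\eta k\rfloor,\lceil\eta^{-1}\ln k\rceil\},\qquad B=\lfloor\eta k/p\rfloor.$$
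Then $\eta k/2\le q\le\eta k$, so $\ln(1+c/q)\le2\eta$. Either $B=1$ or $p\ge\eta^{-1}\ln k$, so $\frac{2\ln B}{p+1}\le2\eta$. Thus $L\le1-4\eta$, and the size is at most $k(1+3\eta)(1-4\eta)+\eta k\le k$.

Each of the $\mathcal O(\log n)$ tests makes $\mathcal O(p/\eta)$ passes. The approximation factor is at least $(1-\eta)(1-e^{-1+8\eta})\ge1-1/e-9\eta$. ∎

## 5 Conclusions and Future Work

We showed that, unless $P=NP$, the solution size needed for BSM in polynomial time is $k\ln\frac{1+c/k}{\varepsilon(1-\beta\tau)}$ up to lower-order terms. A deterministic barrier method attains this size in nearly linear time and needs no estimate of either optimum.

A doubly logarithmic gap remains between our bounds. In particular, we do not know whether the term $k\ln\ln(e/\theta)$ in Theorem 4.8(a) is necessary. Our results are theoretical, and an experimental comparison of the barrier rule with Saturate is left for future work.
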